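\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\one}{\boldsymbol{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{On the Collapse of Concerned Majorities in a Networked SIS Epidemic Model with Antagonistic Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the networked SIS model of She, Liu, Sundaram and Par\'e, communities that disagree about an epidemic repel each other's opinions. The model can have many disease-free equilibria, each with its own reproduction number, and it was left open which one is reached. We study this question on undirected opinion networks in which every community gives the same large total weight $k$ to its neighbors. Initial opinions are independent, identically distributed and bounded away from neutrality. We define the \emph{echo} of a network as the expected number of returns of a killed random walk. If the echo and the infection are small, a concerned minority keeps almost all of its members, whereas a concerned majority loses almost all of them. The echo condition is sharp on grids of regions with $N$ communities each. Without infection, and with initial opinions of equal magnitude, every majority collapses if and only if $N\gg\sqrt k$ in dimension one, $N\gg\log k$ in dimension two, and $N\gg1$ in higher dimensions. Finally, for vanishing echo, well-mixed contacts and homogeneous rates in an explicit range, a small outbreak is eradicated with high probability when the initial share of concerned communities lies strictly between an explicit $p_c$ and one half. With high probability it is not eradicated when the share is below $p_c$ or above one half.
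\end{abstract}

\section{Introduction}

\subsection{Motivation}
A reproduction number that depends on opinions predicts the fate of an outbreak only if we know which opinions the population will hold. With purely cooperative interactions, concern fades together with the infection, and only one disease-free state is possible. Antagonism changes this. Two camps can sustain each other's convictions after the infection has gone, and the concerned camp may then keep the virus out permanently.

She et al.\ \cite{she} proposed a model with this feature. They showed that the stability of each disease-free equilibrium is governed by an Opinion-Dependent Reproduction Number. Their simulations reach consensus from some initial states and dissensus from others, and they asked for conditions that separate the two. Without such conditions, one does not know at which equilibrium to evaluate the reproduction number.

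We give such conditions for large networks with random initial opinions. The answer is not monotone: beyond a certain point, more initial concern leads to less lasting concern.

\subsection{Literature Review}
The model of \cite{she} combines the cooperative SIS--opinion model of \cite{xuan} with the signed consensus dynamics of \cite{altafini}. It was extended to higher-order interactions in \cite{samadi}. The analyses in \cite{she,xuan,samadi} concern equilibria, their stability and conditions for eradication. A different, well-mixed model in which the initial opinion selects the endemic level appears in \cite{nod}. We know of no earlier result that identifies the equilibrium selected by the dynamics of \cite{she} on large networks.

In the magnitudes of the opinions, the model is a diffusion with a relay at each node. Gurevich and Tikhomirov \cite{gt} studied such equations on a lattice with deterministic quadratic data, and observed patterns in which only some relays switch. Our data are random, and we ask when almost all relays switch.

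Dimension two is critical in our result on grids. The mechanism resembles the rounding of a discontinuous phase transition by disorder \cite{im,aw}. Return probabilities also govern the voter model \cite{hl} and noisy consensus \cite{bamieh}. In the voter model recurrence produces consensus, while here it protects dissensus. Our use of an obstacle problem at critical density is related to the divisible sandpile \cite{lmpu}.

\subsection{Contribution}
All results assume an undirected opinion network with equal total weights, and i.i.d.\ initial opinions bounded away from zero.
\begin{enumerate}
\item For small infection levels, we bound the share that a concerned minority loses and the share that a concerned majority keeps (Theorems~\ref{t:min} and~\ref{t:maj}). The bounds hold on every such network, and depend on it only through the echo and the coupling strength.
\item We prove that a vanishing echo is also necessary for the collapse of slim majorities on grids of regions, for infection-free solutions with initial opinions of equal magnitude (Theorem~\ref{t:grid}). On sparse symmetric networks without infection, a slim majority is only reduced to about one half (Theorem~\ref{t:sparse}).
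\item For vanishing echo, well-mixed contacts and homogeneous rates in an explicit range, we determine which initial shares of concern lead to the eradication of a small outbreak, apart from two boundary values (Theorem~\ref{t:epi}).
\end{enumerate}

\subsection{Outline of the article}
Section II gives the model and the problem, and Section III collects two preliminary results. Section IV studies the selection of the healthy equilibrium. Section V applies it to eradication. Sections VI and VII contain examples and conclusions. The proofs are in the Appendix.

\subsection{Notations}
We write $\one$ for the all-ones vector, $y_+=\max\{y,0\}$, and $\rho(\cdot)$ for the spectral radius. Vector inequalities are entrywise.The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the law of the initial opinions and, where these occur, on the grid dimension and the epidemic rates. They do not otherwise depend on the network or on the coupling strength. We write $f\asymp g$ if $cg\le f\le Cg$. Along a sequence of networks, ``with high probability'' (w.h.p.) means with probability tending to one, and $o_P(1)$ is a term that tends to zero in probability.

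\section{Modeling and Problem Formulation}

\subsection{Coupled Epidemic-Opinion Dynamics}
Community $i\in\{1,\dots,n\}$ has an infected proportion $x_i\in[0,1]$ and an opinion $o_i\in[-\half,\half]$. We call it a \emph{believer} and set $s_i=1$ if $o_i\ge0$. Otherwise we call it a \emph{skeptic} and set $s_i=-1$. The model of \cite{she} is
\begin{align}
\dot x_i&=-\delta_i(o_i)x_i+(1-x_i)\sum_j\beta_{ij}(o_i)x_j,\label{e:x}\\
\dot o_i&=x_i-o_i-\half+\sum_j\bar a_{ij}(s_is_jo_j-o_i).\label{e:o}
\end{align}
Here $\bar a_{ij}\ge0$. As $o_i$ goes from $-\half$ to $\half$, the healing rate $\delta_i(o_i)$ rises affinely from $\delta_{\min}>0$ to $\delta_i$. On each edge of the contact graph, the infection rate $\beta_{ij}(o_i)$ falls affinely from $\beta_{ij}$ to a positive minimum. The Opinion-Dependent Reproduction Number is
\[
R(o)=\rho\big([\beta_{ij}(o_i)/\delta_i(o_i)]_{ij}\big),
\]
and its largest value is $R_{\max}=R(-\half\one)$.

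\subsection{Opinion Network and Initial Opinions}
\begin{assumption}\label{a:net}
We have $\bar a_{ij}=kP_{ij}$, where $k\ge1$ and $P$ is the row-normalized weight matrix of a connected undirected graph without self-loops.
\end{assumption}

Thus $\pi_iP_{ij}=\pi_jP_{ji}$, where $\pi$ is the probability vector proportional to the weighted degrees. Put $L=k(I-P)$ and $K=(I+L)^{-1}$. The matrix $K$ is stochastic, and $\pi^TK=\pi^T$. The share of believers is
\[
b(t)=\sum_{i:\,s_i(t)=1}\pi_i .
\]
If $P$ is symmetric, then $\pi$ is uniform.

\begin{assumption}\label{a:init}
The opinions $o_i(0)$ are i.i.d., with $|o_i(0)|\ge a>0$ and $p=\PP(o_i(0)>0)\in(0,1)$.
\end{assumption}

Both assumptions hold throughout. We write $q=1-p$, $\eta=p-\half$ and $\bar a=\E|o_i(0)|$. Along a sequence of networks, the law of $o_i(0)$ is fixed.

\subsection{Dynamics of the Convictions}
Let $u_i=|o_i|$. Let $\chi_i$ equal $1$ for a skeptic and $0$ for a believer. Multiplying \eqref{e:o} by $s_i$ gives
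\begin{equation}\label{e:u}
\dot u=-(I+L)u+\chi-\half\one+\operatorname{diag}(s)x .
\end{equation}
Conviction therefore diffuses over the network regardless of its sign. Skeptics produce it and believers consume it.

We consider only solutions with $\|x(t)\|_\infty<\half$. For a skeptic, $\dot u_i>-(1+k)u_i$, so a skeptic remains a skeptic. A believer \emph{switches} to skepticism the first time its opinion reaches zero. This is forced when zero is reached at nonzero speed, and we adopt it as the convention at a tangency. The solution is then unique, and $b(t)$ decreases to a limit $b_\infty$.

\subsection{Problem Statements}
We ask how $b_\infty$ depends on $p$ and on the network when the coupling $k$ is strong. We then ask for which $p$ a small outbreak in \eqref{e:x}--\eqref{e:o} dies out.

\section{Preliminaries}
The first lemma shows that $b_\infty$ measures the distance from consensus.

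\begin{lemma}\label{l:limit}
Suppose that $x(t)\to0$, and let $\chi^\infty$ be the final value of $\chi$. Then $o(t)$ converges to a vector $o^*$ with magnitudes $u^*=K(\chi^\infty-\half\one)$. Moreover,
\[
b_\infty\le\half,\qquad \sum_i\pi_i\big(o_i^*+\half\big)\le2b_\infty .
\]
\end{lemma}

The second is an inequality of Hsu--Robbins type \cite{hr} for reversible chains. Its proof combines the forward--backward martingale decomposition, in the form used in \cite{npss}, with \cite{bdg}. We do not claim it as new.

\begin{lemma}\label{l:hr}
Let $(Z_m)$ be the Markov chain with transition matrix $P$, started from $\pi$. For every function $f$ and every $h>0$,
\[
\sum_{m\ge1}\PP\big(|f(Z_m)-f(Z_0)|>mh\big)\le\frac C{h^2}\sum_{i,j}\pi_iP_{ij}(f_i-f_j)^2,
\]
where $C$ is an absolute constant.
\end{lemma}

\section{Selection of the Healthy Equilibrium}

\begin{definition}[Echo]
The echo of the opinion network is
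\[
\Ec=\sum_i\pi_i\sum_{m\ge1}\Big(\frac k{k+1}\Big)^m[P^m]_{ii}.
\]
\end{definition}

This is the expected number of times that a message returns to its author, if it is passed along the network and dropped at each step with probability $1/(k+1)$. Equivalently,
\begin{equation}\label{e:trace}
\sum_i\pi_iK_{ii}=\frac{1+\Ec}{1+k}.
\end{equation}

\subsection{Concerned Minorities}
\begin{theorem}\label{t:min}
Let $p<\half$. There is a set $\mathcal F$ of communities, determined by $o(0)$, with
\[
\E\,\pi(\mathcal F)\le C(\Ec+e^{-ck})/k,
\]
such that no community outside $\mathcal F$ switches as long as $\|x\|_\infty$ stays at most $c$.
\end{theorem}

\subsection{Concerned Majorities}
By Lemma~\ref{l:limit}, a majority of believers cannot outlast the infection. One might expect it to lose members until it becomes a minority, and then to persist. When the echo is small, it does not stop there.

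\begin{theorem}\label{t:maj}
Let $p>\half$ and $t_1=1+\ln(1+\bar a/\eta)$. There is a set $\mathcal S$, determined by $o(0)$, with
\[
\E\,\pi(\mathcal S)\le C(\Ec+e^{-ck}),
\]
that has the following property. If $\|x(t)\|_\infty\le c/k$ on $[0,t_1]$, then every community outside $\mathcal S$ is a skeptic from time $t_1$ on.
\end{theorem}

\begin{corollary}\label{c:law}
Let $x(0)=0$. Along any sequence of networks with $k\to\infty$ and $\Ec\to0$,
\[
\E\,b_\infty\longrightarrow\begin{cases}p,&p<\half,\\ 0,&p>\half.\end{cases}
\]
\end{corollary}

\begin{remark}
When believers are in the majority, the average conviction falls to zero. A believer who switches starts to produce conviction, which could rescue its neighbors, but this effect needs a time of order $1/k$ to reach them. A small echo makes neighbors arrive at zero within a much shorter interval. Distant communities may switch at very different times, so no spectral gap is needed.
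\end{remark}

\subsection{Grids of Regions}
Consider the torus $\mathbb Z_M^D$ with $M\ge\max\{k,3\}$. Place a region of $N$ communities at each site. Let each community give equal weights to the $2DN$ communities of the adjacent regions. For $N=1$ this is the usual lattice.

\begin{theorem}\label{t:grid}
Fix $D\ge1$. Let $x(0)=0$, let $o_i(0)\in\{-a,a\}$, and suppose that
\[
\half<p<\half+\tfrac1{4D}.
\]
Along any sequence of these networks with $k\to\infty$, the following statements are equivalent:
\begin{enumerate}
\item $\E\,b_\infty\to0$;
\item $\Ec\to0$;
\item $N/g_D(k)\to\infty$, where $g_1(k)=\sqrt k$, $g_2(k)=\ln k$, and $g_D(k)=1$ for $D\ge3$.
\end{enumerate}
\end{theorem}

\begin{remark}
Combined with Corollary~\ref{c:law}, this says that in the setting of Theorem~\ref{t:grid}, every majority collapses if and only if the echo vanishes. It also shows that large degrees are not enough. For $D\le2$, the quantity $\liminf_{k\to\infty}\E\,b_\infty$ is bounded below by a positive constant that does not depend on the fixed region size $N$. For $D\ge3$, we have $\limsup_{k\to\infty}\E\,b_\infty\le C/N$. Hence, on grids of large regions, dissensus survives a slim majority exactly in the dimensions where the random walk is recurrent.
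\end{remark}

\subsection{Sparse Networks}
The jump in Corollary~\ref{c:law} is absent on sparse networks. The next result includes the unbiased case $p=\half$.

\begin{theorem}\label{t:sparse}
For all $a,\gamma,\xi>0$ there are $\eta_0>0$ and $k_0$ with the following property. Let $P$ be symmetric, with all nonzero entries at least $\gamma$. If $x(0)=0$, $n\ge k_0$, $k\ge k_0$ and $\half\le p\le\half+\eta_0$, then
\[
\half-\xi\le\E\,b_\infty\le\half .
\]
\end{theorem}

\section{Eradication of Moderate Viruses}
We now return to the coupled system, along a sequence of networks with fixed epidemic rates.

\begin{assumption}\label{a:epi}
The contact graph is undirected and $d$-regular. Its adjacency matrix divided by $d$, denoted by $Q$, satisfies $\|Q-\one\one^T/n\|_2\to0$. The rates are homogeneous: $\beta_{ij}(\cdot)=\beta(\cdot)Q_{ij}$ and $\delta_i(\cdot)=\delta(\cdot)$. The ratio $r(\cdot)=\beta(\cdot)/\delta(\cdot)$ satisfies
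\[
r(0)<1<r(-\half)<2 .
\]
\end{assumption}

Here $r(-\half)=R_{\max}$. The virus can invade a population of extreme skeptics but not a neutral one. The bound $R_{\max}<2$ keeps a small outbreak below the level $\half$. Define
\[
\bar R(p)=p\,r(\half-p)+(1-p)\,r(p-\half),\qquad 0\le p\le\half .
\]

\begin{theorem}\label{t:epi}
Let Assumption~\ref{a:epi} hold. Then $\bar R(p_c)=1$ has a unique solution $p_c\in(0,\half)$. Suppose that $P$ is symmetric, $k\to\infty$, $\Ec\to0$ and $0<\|x(0)\|_2=o(1/k)$. Then
\[
\PP\Big(\lim_{t\to\infty}x(t)=0\Big)\longrightarrow
\begin{cases}1,&p_c<p<\half,\\ 0,&p<p_c\ \text{ or }\ p>\half.\end{cases}
\]
\end{theorem}

\begin{remark}
The reproduction number is nonincreasing in every opinion \cite[Prop.~1]{she}. Theorem~\ref{t:epi} shows that the outcome of the epidemic does not inherit this monotonicity. Raising the initial share of believers past one half turns eradication into failure.
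\end{remark}

\section{Examples}
\emph{Networks with small echo.} On any unweighted graph of minimum degree $d_0$, identity \eqref{e:spec} in the Appendix gives $\Ec\le k/d_0$. Corollary~\ref{c:law} therefore holds for every topology when $1\ll k\ll d_0$.

On a $d_0$-regular graph for which $P$ has spectral gap $g$, the same identity gives $\Ec\le k/n+1/(gd_0)$. The term $k/n$ comes from the eigenvalue one, which does not contribute to \eqref{e:fb}. The proof of Theorem~\ref{t:maj} thus gives the bound $C(1/n+1/(gd_0)+e^{-ck})$ for all $k$. In particular, a vanishing echo is not necessary for collapse on every network.

\emph{An eradication window.} Let $\beta(o)=1-o$ and $\delta(o)=\frac32+o$. Then $R_{\max}=\frac32$, $r(0)=\frac23$ and $p_c\approx0.17$. In the setting of Theorem~\ref{t:epi}, a population that starts with $40\%$ believers has $\bar R(0.4)\approx0.70$ and eradicates the outbreak w.h.p. One that starts with $60\%$ believers loses almost all of them and w.h.p.\ fails to do so.

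\section{Conclusion}
For strongly coupled undirected networks with equal total weights and vanishing echo, we identified the state that the infection-free dynamics of \cite{she} select from i.i.d.\ opinions with $p\ne\half$. We showed that the echo condition is sharp on grids, and derived an eradication window for the coupled system.

Several questions remain. Our results concern the share of believers, so a vanishing share may survive a collapse. Theorem~\ref{t:grid} needs a slim majority and opinions of equal magnitude, and it does not give the surviving share. We conjecture that this share tends to one half when $D\le2$, $N$ is fixed and $k\to\infty$. Unequal total weights, directed opinion networks and large initial outbreaks are also open.

\begin{thebibliography}{99}
\bibitem{she} B. She, J. Liu, S. Sundaram, and P. E. Par\'e, ``On a networked SIS epidemic model with cooperative and antagonistic opinion dynamics,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 9, 2022, arXiv:2102.12834.
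\bibitem{xuan} W. Xuan, R. Ren, P. E. Par\'e, M. Ye, S. Ruf, and J. Liu, ``On a network SIS model with opinion dynamics,'' \emph{IFAC-PapersOnLine}, vol. 53, 2020.
\bibitem{altafini} C. Altafini, ``Consensus problems on networks with antagonistic interactions,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{samadi} S. Samadi, J. I. Caiza, S. Gracy, and P. E. Par\'e, ``A networked SIS epidemic--opinion model with higher-order interactions,'' arXiv:2608.31032, 2026.
\bibitem{nod} M. Ordorica Arango, A. Bizyaeva, S. A. Levin, and N. E. Leonard, ``Opinion-driven risk perception and reaction in SIS epidemics,'' arXiv:2410.12993, 2024.
\bibitem{gt} P. Gurevich and S. Tikhomirov, ``Rattling in spatially discrete diffusion equations with hysteresis,'' \emph{Multiscale Model. Simul.}, vol. 15, 2017.
\bibitem{im} Y. Imry and S.-K. Ma, ``Random-field instability of the ordered state of continuous symmetry,'' \emph{Phys. Rev. Lett.}, vol. 35, 1975.
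\bibitem{aw} M. Aizenman and J. Wehr, ``Rounding effects of quenched randomness on first-order phase transitions,'' \emph{Commun. Math. Phys.}, vol. 130, 1990.
\bibitem{hl} R. A. Holley and T. M. Liggett, ``Ergodic theorems for weakly interacting infinite systems and the voter model,'' \emph{Ann. Probab.}, vol. 3, 1975.
\bibitem{bamieh} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{lmpu} L. Levine, M. Murugan, Y. Peres, and B. E. Ugurcan, ``The divisible sandpile at critical density,'' \emph{Ann. Henri Poincar\'e}, vol. 17, 2016.
\bibitem{hr} P. L. Hsu and H. Robbins, ``Complete convergence and the law of large numbers,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 33, 1947.
\bibitem{npss} A. Naor, Y. Peres, O. Schramm, and S. Sheffield, ``Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces,'' \emph{Duke Math. J.}, vol. 134, 2006.
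\bibitem{bdg} D. L. Burkholder, B. J. Davis, and R. F. Gundy, ``Integral inequalities for convex functions of operators on martingales,'' in \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol. 2, 1972.
\bibitem{amos} D. E. Amos, ``Computation of modified Bessel functions and their ratios,'' \emph{Math. Comp.}, vol. 28, 1974.
\bibitem{brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\end{thebibliography}

\appendix

\textit{Proof of Lemma~\ref{l:limit}:}
The vector $\chi$ is eventually constant and $-(I+L)$ is Hurwitz. Hence \eqref{e:u} gives $u\to u^*$, and $0\le\pi^Tu^*=\half-b_\infty$. For a skeptic, $o_i^*+\half=\half-u_i^*$. For a believer, $o_i^*+\half\le(\half-u_i^*)+1$. Averaging with the weights $\pi_i$ proves the last claim. \qed

\vspace{2ex}
\textit{Proof of Lemma~\ref{l:hr}:}
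Define
\begin{align*}
\xi_l&=f(Z_l)-f(Z_{l-1}),\\
X_l&=f(Z_l)-Pf(Z_{l-1}),\\
\hat X_l&=f(Z_{l-1})-Pf(Z_l).
\end{align*}
The $X_l$ are stationary martingale differences, and $\E X_1^2\le\E\xi_1^2$. Since $X_{l+1}-\hat X_l=f(Z_{l+1})-f(Z_{l-1})$,
\[
2\big(f(Z_m)-f(Z_0)\big)=\sum_{l=2}^mX_l-\sum_{l=1}^{m-1}\hat X_l+\xi_1+\xi_m .
\]
Write $S_m=X_1+\dots+X_m$. By stationarity and reversibility, each of the two sums has the law of $S_{m-1}$. Chebyshev's inequality handles $\xi_1$ and $\xi_m$. After grouping the values of $m$ dyadically, it remains to prove
\begin{equation}\label{e:dy}
\sum_{j\ge0}2^j\,\PP\Big(\max_{m\le2^j}|S_m|>2^{j-2}h\Big)\le C\,\E X_1^2/h^2 .
\end{equation}

Let $W_m=X_1^2+\dots+X_m^2$, and fix $y>0$. Call a dyadic block $B\subset\{1,\dots,2^J\}$ heavy if $\sum_{l\in B}X_l^2>y^2|B|^2$. The squared lengths of all dyadic subblocks of a block $B$ sum to at most $2|B|^2$, and maximal heavy blocks are disjoint. Hence the squared lengths of all heavy blocks sum to at most $2W_{2^J}/y^2$. Take expectations, divide by $2^J$ and let $J\to\infty$. This gives
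\begin{equation}\label{e:heavy}
\sum_{j\ge0}2^j\,\PP\big(W_{2^j}^{1/2}>2^jy\big)\le2\,\E X_1^2/y^2 .
\end{equation}

The theorem of \cite{bdg} states that $\E\Phi(\max_{l\le m}|S_l|)\le C_\Phi\E\Phi(W_m^{1/2})$ for every martingale and every increasing convex $\Phi$ with $\Phi(0)=0$ and $\sup_{y>0}\Phi(2y)/\Phi(y)<\infty$. Apply it to $S_m/(2^{j-2}h)$, with $\Phi(y)=y^4$ for $y\le1$ and $\Phi(y)=4y-3$ for $y>1$. By Markov's inequality and \eqref{e:heavy}, the left side of \eqref{e:dy} is at most
\[
\frac{C\,\E X_1^2}{h^2}\int_0^\infty\frac{\Phi'(y)}{y^2}\,dy .
\]
The integral equals $6$. \qed

\vspace{2ex}
\textit{A decomposition in fast time:}
Put $\tau=kt$, $\eps=1/k$, $U=ku$ and $A=(1+\eps)I-P$. A prime denotes $d/d\tau$. Equation \eqref{e:u} becomes
\[
U'=-AU+\chi-\half\one+\operatorname{diag}(s)x .
\]
Write $\chi^0=\chi(0)$ and $\tilde\chi=\chi^0-q\one$. Let $T_j\le\infty$ be the fast time at which an initial believer $j$ switches. Define
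\begin{align*}
Y(\tau)&=U(\tau)-\int_0^\tau e^{-(1+\eps)(\tau-\sigma)}\chi(\sigma)\,d\sigma,\\
\Gamma_\sigma&=e^{-\sigma A}-e^{-(1+\eps)\sigma}I=e^{-(1+\eps)\sigma}\sum_{m\ge1}\frac{\sigma^m}{m!}P^m .
\end{align*}
As long as $i$ is a believer, $Y_i=U_i$. Hence $T_i$ is the first zero of $Y_i$. Variation of constants gives
\begin{equation}\label{e:dec}
\|Y(\tau)-\varphi(\tau)-w(\tau)\|_\infty\le k\sup_{t\le\tau/k}\|x(t)\|_\infty,
\end{equation}
where
\begin{align*}
\varphi(\tau)&=ke^{-\tau A}u(0)+\int_0^\tau\Gamma_\sigma\chi^0\,d\sigma-\frac k2(1-e^{-\eps\tau})\one,\\
w_i(\tau)&=\sum_{j:\,\chi_j^0=0}\int_0^{(\tau-T_j)_+}[\Gamma_\sigma]_{ij}\,d\sigma .
\end{align*}
The term $w$ is the effect of earlier switches. It is nonnegative and nondecreasing. Every $\varphi_i$ has the same mean,
\begin{equation}\label{e:mean}
\bar\varphi(\tau)=k\big[(\bar a+\eta)e^{-\eps\tau}-\eta\big]-q\int_0^\tau e^{-(1+\eps)\sigma}d\sigma .
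\end{equation}
Both $U_i$ and $\varphi_i$ are at least $k[(a+\half)e^{-\eps\tau}-\half]$. Setting $\tau_0=k\ln(1+2a)$, we get $T_i\ge\tau_0$ and $\varphi_i(\tau_0)\ge0$.

For a function $g$ on $[\tau_0,\infty)$, define
\[
\|g\|_*^2=g(\tau_0)^2+k\int_{\tau_0}^\infty e^{\eps\tau}g'(\tau)^2\,d\tau .
\]
By the Cauchy--Schwarz inequality, $\sup_{\tau\ge\tau_0}g(\tau)^2\le2\|g\|_*^2$.

\begin{lemma}\label{l:fl}
Let $\tilde\varphi_i=\varphi_i-\bar\varphi$ and $\hat\Ec=\Ec+e^{-ck}$. Then
\begin{gather}
\sum_i\pi_i\,\E\big(\|\tilde\varphi_i\|_*^2+\|k\tilde\varphi_i'\|_*^2\big)\le Ck\hat\Ec,\label{e:fa}\\
\sum_{i,j}\pi_iP_{ij}\,\E\|\varphi_i-\varphi_j\|_*^2\le C\hat\Ec,\label{e:fb}\\
\sum_i\pi_i\,\E\|[(I-P)\varphi]_i\|_*^2\le C\max_{i,j}P_{ij}+Ce^{-ck}.\label{e:fc}
\end{gather}
\end{lemma}

\textit{Proof:}
The matrix $P$ is diagonally similar to a symmetric matrix. Hence there is a probability measure $\nu$ on $[-1,1]$ such that $\sum_i\pi_i[F(P)]_{ii}=\int F\,d\nu$ for every $F$. Put $\alpha=1+\eps-\lambda$. Then $\Ec=\int\lambda/\alpha\,d\nu$. Since $\int\lambda\,d\nu=0$, it follows that
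\begin{equation}\label{e:spec}
\int\frac{\lambda^2}\alpha\,d\nu=(1+\eps)\Ec .
\end{equation}
If a vector $\xi$ has i.i.d.\ centered entries, reversibility gives
\[
\E\sum_i\pi_i[F(P)\xi]_i^2=\operatorname{Var}(\xi_1)\int F^2\,d\nu .
\]
For the quadratic forms in \eqref{e:fb} and \eqref{e:fc}, the integrand acquires the factors $2(1-\lambda)$ and $(1-\lambda)^2$, respectively.

We have $\tilde\varphi=F_\tau(P)(u(0)-\bar a\one)+G_\tau(P)\tilde\chi$, where
\[
F_\tau=ke^{-\alpha\tau},\qquad G_\tau=\int_0^\tau\big(e^{-\alpha\sigma}-e^{-(1+\eps)\sigma}\big)d\sigma .
\]
Note that $|G_\tau|\le|\lambda|/\alpha$ and $k\alpha\ge1$. Direct integration shows that each of $F$, $G$, $kF'$ and $kG'$ has squared $*$-norm at most
\[
\lambda^2/\alpha^2+C\alpha^{-2}(k\alpha)^5e^{-\alpha\tau_0}+Ce^{-ck}.
\]
Since $\alpha\tau_0=k\alpha\ln(1+2a)$, the middle term is at most $C\lambda^2/\alpha^2$ if $\lambda\ge\half$, and at most $Ce^{-ck}$ otherwise.

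The three bounds now follow from \eqref{e:spec} and the inequalities $1/\alpha\le k$, $1-\lambda\le\alpha$ and $\int\lambda^2d\nu\le\max_{i,j}P_{ij}$. \qed

\vspace{2ex}
In the next two proofs we may take $k$ larger than any given constant, by enlarging $C$.

\vspace{2ex}
\textit{Proof of Theorem~\ref{t:min}:}
Let $m_0=\min\{a,\half-p\}$. By \eqref{e:mean}, $\bar\varphi\ge km_0-1$. Let
\[
\mathcal F=\Big\{i:\ \sup_{\tau\ge\tau_0}|\tilde\varphi_i(\tau)|\ge km_0/2\Big\}.
\]
The bound on $\E\,\pi(\mathcal F)$ follows from \eqref{e:fa}. Suppose that $\|x\|_\infty\le m_0/4$ up to a time $\tau\ge\tau_0$. For $i\notin\mathcal F$, \eqref{e:dec} gives $Y_i(\tau)\ge km_0/4-1>0$. \qed

\vspace{2ex}
\textit{Proof of Theorem~\ref{t:maj}:}
Put $\tau_1=kt_1$, $v=\eta/6$ and $h=v/120$. By \eqref{e:mean}, $\bar\varphi'\le-2v$ on $[\tau_0,\tau_1]$, and $\bar\varphi(\tau_1-1)\le-k\eta/3$.

Call $i$ \emph{regular} if $\varphi_i'\le-v$ on $[\tau_0,\tau_1]$ and $\varphi_i(\tau_1-1)<0$. By \eqref{e:fa}, the other communities have expected $\pi$-measure at most $C\hat\Ec/k$. For every $i$, define
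\begin{equation}\label{e:f}
f_i=\min\Big\{\tau_1,\ \min_{\tau_0\le\tau\le\tau_1}\big(\tau+\varphi_i(\tau)_+/v\big)\Big\}.
\end{equation}
If $i$ is regular, then $f_i$ is the unique zero of $\varphi_i$ in $[\tau_0,\tau_1]$, and $f_i<\tau_1-1$. For all $i$ and $j$,
\begin{equation}\label{e:lip}
|f_i-f_j|\le\sqrt2\,\|\varphi_i-\varphi_j\|_*/v .
\end{equation}

Assume that $\|x\|_\infty\le vh/k$ on $[0,t_1]$. If $T_j\le\tau_1$, then \eqref{e:dec} gives $\varphi_j(T_j)\le vh$. Hence $T_j\ge f_j-h$ for every initial believer $j$.

Let $i$ be a regular community that has not switched by time $\tau_1$ and was initially a believer. At the time $\tau=f_i+2h$ we have $Y_i(\tau)>0$ and $\varphi_i(\tau)\le-2vh$. Therefore $w_i(\tau)>vh$. On the other hand, $\tau-T_j\le f_i-f_j+3h$, so
\[
w_i(\tau)\le\sum_{m\ge1}\sum_j[P^m]_{ij}\int_0^{(f_i-f_j+3h)_+}e^{-\sigma}\frac{\sigma^m}{m!}\,d\sigma .
\]
Each integral is at most one. If $f_i-f_j\le mh$, its upper limit is at most $2(m+1)h$, and the integral is at most $(2eh)^{m+1}$. Moreover,
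\[
\sum_{m\ge1}(2eh)^{m+1}\le60h^2=vh/2 .
\]
It follows that
\begin{equation}\label{e:bad}
\sum_{m\ge1}\ \sum_{j:\,f_i-f_j>mh}[P^m]_{ij}>vh/2 .
\end{equation}

Let $\mathcal S$ consist of the communities that are not regular or that satisfy \eqref{e:bad}. By Lemma~\ref{l:hr}, \eqref{e:lip} and \eqref{e:fb}, the expected $\pi$-average of the left side of \eqref{e:bad} is at most $C\hat\Ec$. Markov's inequality gives $\E\,\pi(\mathcal S)\le C\hat\Ec$. \qed

\vspace{2ex}
Corollary~\ref{c:law} follows from Theorems~\ref{t:min} and~\ref{t:maj}, because $\E\,b(0)=p$.

\vspace{2ex}
\textit{Proof of Theorem~\ref{t:grid}:}
Let $P_0$ be the transition matrix of the simple random walk on the torus. Then $P^m=P_0^m\otimes\one\one^T/N$ for $m\ge1$. The standard return estimates are $[P_0^m]_{00}\le C(m^{-D/2}+M^{-D})$ and $[P_0^{2m}]_{00}\ge cm^{-D/2}$. Since $M\ge k$, they give $\Ec\asymp g_D(k)/N$. Thus 2) and 3) are equivalent, and Theorem~\ref{t:maj} shows that they imply 1).

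Suppose that 1) holds and 2) fails. Pass to a subsequence along which $\Ec\to\Ec_\infty\in(0,\infty]$ and $N$ is either constant or tends to infinity.

\emph{Constant $N$.} With probability at least $pq^{5^DN}$, a given community $i$ is initially a believer and all other communities within distance two of it are skeptics. For large $k$, every initial skeptic has $U_j\ge1/(2+2\eps)$ at all times. A neighbor $j$ of $i$ gives at least half of its weight to initial skeptics, so
\[
U_j'\ge-(1+\eps)U_j+\half+1/(4+4\eps).
\]
For large $k$ this keeps $U_j>\half$ at all times. Then $U_i'>0$ whenever $U_i=0$, so $i$ never switches. This contradicts 1).

From now on $N\to\infty$. This forces $D\le2$, and $\Ec\le C\sqrt k$.

\emph{Reduction to regions.} Since $x=0$ and $u(0)=a\one$, we have $Y=\varphi+w$, and all three vectors are constant on regions. We index them, and the times \eqref{e:f}, by sites $y,z$ of the torus. We write $|z|$ for the Euclidean distance from $z$ to the origin.

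Let $p_z$ and $q_z$ be the initial fractions of believers and skeptics in region $z$. All its believers switch at the first zero $T_z$ of $Y_z$, and $T_z\ge f_z$. The joint law of these quantities is invariant under the symmetries of the torus. Since $p_0\to p$ in probability, 1) implies that $T_0<\infty$ w.h.p.

Let $\Delta=P_0-I$ and $H_\sigma=e^{\sigma\Delta}$. For $\tau\le T_y$,
\begin{equation}\label{e:w}
w_y(\tau)=\sum_zp_z\int_0^{(\tau-T_z)_+}e^{-\eps\sigma}H_\sigma(y,z)\,d\sigma .
\end{equation}
Also $\varphi'=-(a+\half)e^{-\eps\tau}\one+\Gamma_\tau\chi^0$, so $|\varphi_y'|\le1$ and $Y_y'\ge-1$.

Put $\tau_*=k\ln(1+a/\eta)$. By \eqref{e:fa}, the origin is regular w.h.p., $\|\tilde\varphi_0\|_*/k=o_P(1)$ and $(f_0-\tau_*)/k=o_P(1)$. Since $\tau_*-\tau_0\ge ck$, we have $T_0-\tau_0\to\infty$ in probability.

The function $\varphi_y-\varphi_z$ is a linear combination of the i.i.d.\ variables $\tilde\chi_j$ with coefficients in a Hilbert space. Expanding the fourth power shows that the fourth moment of its norm is at most $C$ times the square of the second moment. All edges of the torus are equivalent. Hence \eqref{e:fb}, \eqref{e:lip} and the triangle inequality give
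\begin{equation}\label{e:four}
\E|f_z-f_0|^4\le C\,\E\|\varphi_z-\varphi_0\|_*^4\le C\Ec^2|z|^4 .
\end{equation}

\emph{Step 1: adjacent regions switch within a bounded time.} Since $p<\half+\frac1{4D}$, we can fix $\xi\in(0,q)$ with $q+\frac1{4D}-2\xi>\half$. Fix a large integer $J$, and let $B_J=\{y:\|y\|_\infty\le J\}$. W.h.p., every region $z\in B_{J+2}$ switches and satisfies $|q_z-q|\le\xi/2$. We work on this event, with $k$ large.

Let $\bar U_z$ be the average of $U$ over region $z$. For $z\in B_{J+2}$ and $\tau_0\le\tau\le T_z$,
\[
\bar U_z=Y_z+q_z\int_0^\tau e^{-(1+\eps)\sigma}d\sigma\ge q-\xi .
\]
After $T_z$,
\[
\bar U_z'=-(1+\eps)\bar U_z+[P_0\bar U]_z+\half .
\]
As $q<\half$, the bound $\bar U_z\ge q-\xi$ persists. For $z\in B_{J+1}$, insert this bound for the neighbors of $z$ into the same equation. We obtain $\bar U_z\ge q+\half-2\xi$ for $\tau\ge T_z+C_1$, where $C_1$ depends only on $\xi$.

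At such times, a neighbor $y\in B_J$ of $z$ has $[P_0\bar U]_y\ge q+\frac1{4D}-2\xi>\half$. Since
\[
Y_y'=-(1+\eps)Y_y+[P_0\bar U]_y-\half,
\]
the first zero of $Y_y$ cannot occur then. Therefore, w.h.p.,
\begin{equation}\label{e:adj}
|T_y-T_z|\le C_1\quad\text{for all adjacent }y,z\in B_J .
\end{equation}
The constants below do not depend on $J$.

\emph{Step 2: earlier switches are barely felt.} Put $C_2=2C_1D+1$. Call $y$ \emph{quiet} if $T_y<\infty$ and
\begin{equation}\label{e:quiet}
w_y'(\tau)+\eps w_y(\tau)\le J^{-1/2}
\end{equation}
for some $\tau\in[T_y-C_2J,T_y)$. We claim that
\begin{equation}\label{e:pq}
\limsup\PP(0\text{ is not quiet})\le CJ^{-1/2}.
\end{equation}

Take $\tau=T_0-C_1DJ-1$. By \eqref{e:adj}, $0<T_y-\tau\le C_2J$ on $B_J$. Since $Y_y'\ge-1$, we have $0\le Y_y(\tau)\le C_2J$ there.

The identity $\Gamma_\sigma'=-A\Gamma_\sigma+e^{-(1+\eps)\sigma}P$ shows that $w_y'+\eps w_y=[\Delta w]_y$ as long as no neighbor of $y$ has switched. By \eqref{e:fc}, $\|[\Delta\varphi]_y\|_*=o_P(1)$. Thus, at time $\tau$,
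\[
0\le w_y'+\eps w_y=[\Delta Y]_y+o_P(1),\qquad y\in B_{J-1}.
\]

Choose a cutoff $\psi\ge0$ supported in $B_{J-1}$, equal to one on $B_{J/2}$, with $|\Delta\psi|\le CJ^{-2}$. Summation by parts gives
\[
\sum_y\psi_y[\Delta Y]_y=\sum_yY_y[\Delta\psi]_y\le CJ^{D-1}.
\]
Hence, w.h.p., at most a fraction $CJ^{-1/2}$ of the sites in $B_{J/2}$ violate \eqref{e:quiet} at time $\tau$. Translation invariance yields \eqref{e:pq}.

\emph{Step 3: $T_0$ is close to $f_0$.} We show that, for every deterministic sequence $\ell\to\infty$ with $\ell\ge\Ec$,
\begin{equation}\label{e:close}
(T_0-f_0)/\ell=o_P(1).
\end{equation}

We use the heat kernel comparison
\begin{equation}\label{e:hk}
H_\sigma(0,z)\le C\Big(\frac{1+\hat\sigma}{1+\sigma}\Big)^{D/2}H_{\hat\sigma}(0,z),\qquad \sigma\le\hat\sigma .
\end{equation}
On $\mathbb Z^D$, the kernel is the product of the factors $e^{-\sigma/D}I_{|z_l|}(\sigma/D)$, where $I_m$ is the modified Bessel function. The ratios $I_{m+1}(t)/I_m(t)$ increase in $t$ \cite{amos}, and $e^{-t}I_0(t)\asymp(1+t)^{-1/2}$. This proves \eqref{e:hk} on $\mathbb Z^D$. Summing over lifts proves it on the torus.

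Suppose that the origin is quiet and regular. Take $\tau$ as in \eqref{e:quiet}, and let $\theta=(\tau-f_0)_+$. Since $Y_0(\tau)>0$,
\[
-\varphi_0(\tau)<w_0(\tau)\le kJ^{-1/2}.
\]
W.h.p., $\varphi_0\le-k\eta/4$ on $[\tau_1,\infty)$. For large $J$ this forces $\tau<\tau_1$, and then regularity gives $w_0(\tau)\ge v\theta$.

We bound $w_0(\tau)$ from above by splitting \eqref{e:w} according to the age $\sigma_z=\tau-T_z$ of each switch. Put $\Lambda=2\theta+J^{1/8}\ell$.

Consider first the sites with $0<\sigma_z\le\Lambda$. The parts of their integrals with $\sigma\le J^{-1/4}\Lambda$ sum to at most $J^{-1/4}\Lambda$. In the remaining parts, \eqref{e:hk} gives $H_\sigma(0,z)\le CJ^{1/4}H_{\sigma_z}(0,z)$, because $D\le2$. Since $\eps\sigma_z\le t_1$, those parts sum to at most
\[
CJ^{1/4}\Lambda\,w_0'(\tau)\le CJ^{-1/4}\Lambda .
\]

If instead $\sigma_z>\Lambda$, then $f_0-f_z\ge\sigma_z-\theta\ge\sigma_z/2$. Writing $m(\sigma)=\max\{\sigma,J^{1/8}\ell\}$, we see that these sites contribute at most
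\[
\Theta=\int_0^\infty\sum_{z:\,f_0-f_z\ge m(\sigma)/2}H_\sigma(0,z)\,d\sigma .
\]
By \eqref{e:four} and the bound $\sum_zH_\sigma(0,z)|z|^4\le C(1+\sigma)^2$,
\[
\E\Theta\le C\Ec^2\int_0^\infty\frac{(1+\sigma)^2}{m(\sigma)^4}\,d\sigma\le CJ^{-1/8}\ell .
\]

Altogether,
\[
v\theta\le CJ^{-1/4}\theta+CJ^{-1/8}\ell+\Theta .
\]
For large $J$ the first term on the right can be absorbed into the left side. Since $0\le T_0-f_0\le\theta+C_2J$, we obtain \eqref{e:close} from \eqref{e:pq} by first passing to the limit along the sequence and then letting $J\to\infty$.

\emph{Step 4: $f$ has a random slope of order $\sqrt\Ec$.} Let $\mathcal N$ be a standard normal variable. We show that, for each $\gamma>0$ and uniformly in $1\le|z|\le k^{1/3}$,
\begin{equation}\label{e:slope}
\PP\big(|f_z-f_0|\ge\gamma\sqrt\Ec\,|z|\big)\ge\PP(c|\mathcal N|>\gamma)-o(1).
\end{equation}

Let $g=\varphi_z-\varphi_0$. If $0$ and $z$ are regular, then $g(f_0)=\varphi_z(f_0)-\varphi_z(f_z)$, so $|f_z-f_0|\ge|g(f_0)|$. By \eqref{e:four},
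\[
|g(f_0)-g(\tau_*)|\le\sqrt{|f_0-\tau_*|/k}\;\|g\|_*=o_P(1)\sqrt\Ec\,|z| .
\]

The variable $g(\tau_*)$ is a weighted sum of the $\tilde\chi_j$ in which each weight occurs $N$ times. By Lindeberg's theorem it is asymptotically normal after standardization. Its variance is
\[
\frac{pq}{NM^D}\sum_\omega|e^{\mathrm i\omega\cdot z}-1|^2\,G_{\tau_*}(\lambda_\omega)^2 .
\]
Here $\omega$ runs over the Fourier frequencies of the torus in $(-\pi,\pi]^D$, and $\lambda_\omega=D^{-1}\sum_l\cos\omega_l$.

Keep only the frequencies with $k^{-1/2}\le|\omega|\le k^{-1/3}$. For these, $|\omega\cdot z|\le1$ and $G_{\tau_*}(\lambda_\omega)\ge c|\omega|^{-2}$. By the symmetry of this set of frequencies, the variance is at least
\[
\frac{c|z|^2}{NM^D}\sum_{k^{-1/2}\le|\omega|\le k^{-1/3}}|\omega|^{-2}\ge\frac{c|z|^2g_D(k)}N\ge c\,\Ec|z|^2 .
\]
This proves \eqref{e:slope}.

\emph{Step 5: the contradiction.} Suppose first that $\Ec_\infty<\infty$. Then \eqref{e:close} says that $T_0-f_0$ is tight. For fixed $z$, \eqref{e:adj} gives, w.h.p.,
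\[
|f_z-f_0|\le C_1D|z|+(T_0-f_0)+(T_z-f_z).
\]
Hence $\limsup\PP(|f_z-f_0|>(C_1D+1)|z|)$ tends to zero as $|z|\to\infty$. By \eqref{e:slope}, it is bounded below by a positive constant that does not depend on $z$. This is a contradiction.

Suppose now that $\Ec\to\infty$, and take $\ell=\Ec$. Consider the sites with $\sqrt\ell\le|z|\le2\sqrt\ell$. They satisfy $|z|\le k^{1/3}$ for large $k$. Combine \eqref{e:slope}, \eqref{e:four}, \eqref{e:close} and the reflection that exchanges $0$ and $z$. Each such site then satisfies
\[
p_z\ge\half,\qquad \ell/2\le T_0-T_z\le C\ell
\]
with probability at least $c$. So, with probability at least $c$, at least $c\ell^{D/2}$ of these sites do.

Let $\tau\in[T_0-C_2J,T_0)$. By \eqref{e:w}, the local central limit theorem and $\eps\ell\to0$, each of those sites contributes at least $c\ell^{-D/2}$ to $w_0'(\tau)$. Thus, with probability at least $c$, we have $w_0'\ge c$ on the whole interval. For large $J$ this contradicts \eqref{e:pq}. \qed

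\vspace{2ex}
\textit{Proof of Theorem~\ref{t:sparse}:}
The upper bound is in Lemma~\ref{l:limit}. For the lower bound, let $V$ solve the obstacle problem
\begin{gather*}
V'=-AV+\chi^0-\half\one+\mu,\qquad V(0)=0,\\
V\ge0,\qquad\mu\ge0,\qquad\mu^TV=0 .
\end{gather*}
This is the gradient flow of a convex quadratic function on the nonnegative orthant, so it has a unique locally Lipschitz solution \cite{brezis}.

\emph{Comparison.} Let $W\ge0$ satisfy $W'\ge-AW+\chi^0-\half\one$, and put $g=(V-W)_+$. Then $g^T\mu=0$. The off-diagonal entries of $A$ are nonpositive, so $\half(\|g\|_2^2)'\le-g^TAg\le0$. Hence $V\le W$.

It follows that $V\le U$, and that $V$ is nondecreasing both in $\tau$ and in $\chi^0$. In particular, if $i$ ever switches, then $V_i=0$ on $[0,\tau_0]$.

\emph{The reflection term is small.} Put $\kappa=\operatorname{tr}K/n$. Since $p\ge\half$ and $A^{-1}=kK$,
\[
\half(\|V\|_2^2)'\le-V^TAV+V^T\tilde\chi\le\tfrac k4\,\tilde\chi^TK\tilde\chi .
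\]
Thus $\E\,\one^TV/n\le Ck\sqrt\kappa$ on $[0,\tau_0]$. Let $\bar\mu_l=\tau_0^{-1}\int_0^{\tau_0}\mu_l\,d\tau$. Summing the equations for $V$ and integrating gives
\begin{equation}\label{e:force}
\frac1n\sum_l\E\bar\mu_l\le\eta+C\sqrt\kappa,
\end{equation}
where $C$ depends only on $a$.

\emph{Few communities stay on the obstacle.} Fix $m<n$. Suppose that $V_i=0$ on $[0,\tau_0]$, and that $j\ne i$ is an initial skeptic within distance $m$ of $i$. Fix a shortest path $\mathcal P$ from $i$ to $j$. Let $(\hat V,\hat\mu)$ be the solution obtained by changing $\chi_j^0$ to zero.

Then $g=V-\hat V$ is nonnegative, and $g_i=0$ on $[0,\tau_0]$. Also $g'+Ag\ge\mathbf 1_j-\hat\mu$, where $\mathbf 1_j$ is the $j$th unit vector. Restrict this inequality to $\mathcal P$ and apply variation of constants. With $A_{\mathcal P}$ the corresponding principal submatrix, we get, for $1\le\tau\le\tau_0$,
\[
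\sum_{l\in\mathcal P}\int_{\tau-1}^\tau\hat\mu_l\,d\sigma\ge\int_0^1[e^{-\sigma A_{\mathcal P}}]_{ij}\,d\sigma\ge\frac{e^{-2}\gamma^m}{(m+1)!}.
\]

Since $p\ge q$, the modified sign pattern is at least as likely as the original one. Summing over unit intervals and using Markov's inequality gives
\[
\PP(i\text{ switches},\ \chi_j^0=1)\le C_m\sum_{l\in\mathcal P}\E\bar\mu_l .
\]
Here and below $C_m$ depends only on $m$, $\gamma$ and $a$. At least $m$ other communities lie within distance $m$ of $i$, and all degrees are at most $1/\gamma$. With \eqref{e:force}, we obtain
\[
p-\E\,b_\infty\le p^m+C_m(\eta+\sqrt\kappa).
\]

\emph{The quantity $\kappa$ is small.} For $l\le n$, take a connected set of $l$ communities that contains $i$. The Cauchy--Schwarz inequality along a spanning tree of this set gives, for every vector $g$,
\[
g_i^2\le\frac2l\|g\|_2^2+\frac{2l}{\gamma k}\,g^TLg .
\]
Taking $g=K\mathbf 1_i$ yields $K_{ii}\le2/l+2l/(\gamma k)$. So $\kappa$ is small when $n$ and $k$ are large. The theorem follows by choosing first $m$ with $(3/4)^m\le\xi/2$, then $\eta_0\le\frac14$, and then $k_0$. \qed

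\vspace{2ex}
\textit{Proof of Theorem~\ref{t:epi}:}
The function $r$ is the ratio of a nonincreasing and a nondecreasing positive affine function, and it is not constant. It is therefore convex and strictly decreasing. For $p,u\in[0,\half]$, put
\[
\Psi(p,u)=p\,r(u)+(1-p)\,r(-u).
\]
Then $\Psi$ is nondecreasing in $u$, and strictly decreasing in $p$ when $u>0$. Hence $\bar R(p)=\Psi(p,\half-p)$ decreases strictly from $R_{\max}$ to $r(0)$. This gives the unique $p_c$.

Because $R_{\max}<2$, the largest $x_i$ decreases whenever it exceeds $1-1/R_{\max}<\half$. Thus $\|x(t)\|_\infty<\half$ for all $t$. We also have $\|x(t)\|_2\le e^{Ct}\|x(0)\|_2$. Symmetrizing $\operatorname{diag}(r(o_i))Q$ and using Assumption~\ref{a:epi}, we find that, uniformly over all opinion vectors,
\begin{equation}\label{e:R}
\Big|R(o)-\frac1n\sum_ir(o_i)\Big|\longrightarrow0 .
\end{equation}
By \eqref{e:trace},
\begin{equation}\label{e:K}
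\frac1n\|K\tilde\chi\|_2^2\le\frac1n\tilde\chi^TK\tilde\chi=o_P(1).
\end{equation}

\emph{A necessary condition.} If $x(t)\to0$, then the limit $o^*$ of Lemma~\ref{l:limit} satisfies $R(o^*)\le1$. Otherwise, \eqref{e:x} reads $\dot x=W(t)x$, where $W(t)$ converges to an irreducible Metzler matrix with positive spectral abscissa. Let $y$ be the positive left eigenvector of that matrix. Then $y^Tx(t)$ is positive and eventually increasing, which contradicts $x(t)\to0$.

\emph{Case $p>\half$.} We have $\|x\|_\infty=o(1/k)$ on $[0,t_1]$. Theorem~\ref{t:maj} gives $b_\infty=o_P(1)$. On the event $x(t)\to0$, Lemma~\ref{l:limit} and \eqref{e:R} then give $R(o^*)\ge R_{\max}-o_P(1)$. So the probability of this event tends to zero.

\emph{Case $p<p_c$.} Suppose that $x(t)\to0$. Skeptics remain skeptics, so
\[
u^*\ge(\half-p)\one+K\tilde\chi,\qquad o_i^*\le s_i(0)u_i^* .
\]
With $g_i=r(-u_i^*)-r(u_i^*)$, it follows that
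\[
r(o_i^*)\ge\Psi(p,u_i^*)+\tilde\chi_ig_i\ge\bar R(p)-C|[K\tilde\chi]_i|+\tilde\chi_ig_i .
\]
The map $u\mapsto r(-u)-r(u)$ is Lipschitz and vanishes at zero. Hence
\[
g^T(I+L)g\le Cu^{*T}(I+L)u^*=Cu^{*T}(\chi^\infty-\half\one)\le Cn .
\]
By the Cauchy--Schwarz inequality, $|\tilde\chi^Tg|^2\le Cn\,\tilde\chi^TK\tilde\chi$. Now \eqref{e:R} and \eqref{e:K} give $R(o^*)\ge\bar R(p)-o_P(1)$. Since $\bar R(p)>1$, the probability of eradication tends to zero.

\emph{Case $p_c<p<\half$.} Fix $\xi>0$, smaller than the constant $c$ of Theorem~\ref{t:min}, and let $t_2=\ln(1/\xi)$. Let $\mathbf 1_{\mathcal F}$ be the indicator vector of the set in that theorem. As long as $\|x\|_\infty\le\xi$, only members of $\mathcal F$ switch. At such times $t\ge t_2$, \eqref{e:u} gives $|o_i(t)-s_i(0)(\half-p)|\le\zeta_i$, where
\[
\zeta=2\xi\one+|K\tilde\chi|+K\mathbf 1_{\mathcal F}+\mathbf 1_{\mathcal F}.
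\]
The average of the $\zeta_i$ is $2\xi+o_P(1)$. Put
\[
\underline o_i=\max\{-\half,\ s_i(0)(\half-p)-\zeta_i\}.
\]
By \eqref{e:R} and the law of large numbers, $R(\underline o)\le\bar R(p)+C\xi+o_P(1)$. Choose $\xi$ so small that $R(\underline o)\le1-c$ w.h.p.

On that event, at the same times,
\[
\frac12\frac d{dt}\sum_i\frac{x_i^2}{\beta(\underline o_i)}\le x^TQx-\sum_i\frac{x_i^2}{r(\underline o_i)}\le-c\|x\|_2^2 .
\]
Together with the growth bound on $[0,t_2]$, this gives $\|x(t)\|_2\le Ce^{-ct}\|x(0)\|_2$ for as long as $\|x\|_\infty\le\xi$. Since $\|x(0)\|_2\to0$, the level $\xi$ is never reached, and $x(t)\to0$. \qed

\end{document}
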